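\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Model Reference Adaptive Control under Time-Varying Constraints: A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Ghosh and Bhasin, which asserts that one offline feasibility inequality keeps a saturated model reference adaptive controller within time-varying state and input bounds. The theorem is false as stated: it fails for a scalar plant, and the inequality can hold when no input at all meets the constraints. We give a short proof of a corrected theorem with the same controller and the same inequality. Besides admissible initial data, it needs a limit on the relative rate of change of the error bound, and a second inequality that is automatic unless the plant is open-loop stable. Examples show that neither can be omitted. If one sign in the controller is reversed, the rate limit relaxes by a factor of four, to an optimal constant, and it disappears when the input matrix is square.
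\end{abstract}

\section{Introduction}
Model reference adaptive control (MRAC) makes an uncertain plant follow a reference model, but in its classical form it does not let the designer prescribe bounds on the state or the input. Barrier Lyapunov functions (BLFs) \cite{BLF} and their time-varying versions (TVBLFs) \cite{tvblf} are a standard way to impose state bounds.

Within MRAC, Arabi and Yucelen \cite{arabi} enforce time-varying bounds on the tracking error. Liu and Buss \cite{liubuss} do so for piecewise affine plants with unconstrained input, provided the bound decays more slowly than a rate determined by the reference model. Constant bounds on both state and input are treated in \cite{ghosh22} and, by modifying the reference, in \cite{chatto}. In funnel control, Hopfe, Ilchmann and Ryan \cite{hopfe} handle saturation through a feasibility inequality on the problem data.

Ghosh and Bhasin \cite{source} combine a TVBLF with time-varying saturation. Their main result \cite[Theorem~1]{source} states that a single inequality, called C1, guarantees both constraints and bounded signals. Since C1 can be met just by enlarging the input bound, it is natural to ask: \textit{Can a large enough input make up for an arbitrarily fast shrinking of the state bound?} In general it cannot. The theorem is false, so it has no proof at its stated strength. What we prove is a corrected version.

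\subsection{Contributions}
\begin{enumerate}
\item For admissible initial data, we prove that the controller of \cite{source} meets both constraints under C1 and two further offline conditions. Condition C2 is automatic unless the plant is open-loop stable, and C3 limits the relative rate of change of the error bound. With one sign of the controller reversed, a weaker limit suffices, and none is needed for a square input matrix.
\item The proof reduces to one norm inequality. Where the cancellation used in \cite{source} is valid, the whole argument is a check at the two ends of an interval and one differentiation, without the case distinctions of \cite{source}. One further elementary estimate handles the term that otherwise fails to cancel.
\item Three examples, checked by hand, refute the original statement and show that neither C2 nor C3 can be omitted.
\end{enumerate}
The Lyapunov function is that of \cite{source} up to constants, and so is the idea of absorbing the saturation error in the dissipation of the reference model. Dividing the error by its bound is standard \cite{tvblf}, as is arguing only near the boundary in funnel control. The closest precedent we know for C3 is the rate condition in \cite[Theorem~1]{liubuss}.

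\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $a_+=\max\{a,0\}$. The extreme eigenvalues of a symmetric matrix $M$ are $\lambda_{\min}\{M\}$ and $\lambda_{\max}\{M\}$. For $B$ of full column rank, $B^\dagger=(B^\top B)^{-1}B^\top$. Thus $BB^\dagger$ is the orthogonal projector onto the range of $B$, and $\|B\|\|B^\dagger\|\ge1$. All references to \cite{source} are to its August 2025 version.

\section{Problem Formulation and Preliminaries}
\subsection{Problem Statement}
The setting is that of \cite{source}. The plant and the reference model are
\begin{equation}
\dot x=Ax+Bu,\qquad \dot x_r=A_rx_r+B_rr, \label{plant}
\end{equation}
with $x,x_r\in\mathbb R^n$ and $u,r\in\mathbb R^m$. The matrix $A$ is unknown, while $B$ is known and has full column rank. The signal $r$ is piecewise continuous with $\sup_t\|r(t)\|<\bar r$. The matrix $A_r$ is Hurwitz, and $P,Q$ are symmetric positive definite with $A_r^\top P+PA_r=-Q$. Put
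\begin{equation}
\lambda=\lambda_{\min}\{P\},\quad \Lambda=\lambda_{\max}\{P\},\quad
\eta=\frac{\lambda_{\min}\{Q\}}{2\Lambda\|B\|}. \label{eta}
\end{equation}
Given positive $C^1$ functions $\phi_x$ and $\phi_u$, the goal is
\begin{equation}
\|x(t)\|<\phi_x(t),\quad \|u(t)\|\le\phi_u(t)\qquad\forall t\ge0. \label{con}
\end{equation}

\begin{assumption}\label{as1}
A known $C^1$ function $\mathcal X_r$ satisfies $\|x_r(t)\|\le\mathcal X_r(t)<\phi_x(t)$ for all $t\ge0$.
\end{assumption}

\begin{assumption}\label{as2}
There are gains $K_x,K_r$ with $A+BK_x=A_r$ and $BK_r=B_r$, and known constants $\bar K_x>\|K_x\|$ and $\bar K_r>\|K_r\|$.
\end{assumption}

Let $e=x-x_r$ and $\phi_e=\phi_x-\mathcal X_r$, so that $\|e\|<\phi_e$ implies $\|x\|<\phi_x$. The relative rate of change of the error bound is $\omega=\dot\phi_e/\phi_e$.

\subsection{MRAC Error Dynamics}
Let $\hat K_x$ be an estimate of $K_x$, let $\tilde K_x=\hat K_x-K_x$, and let $w=\hat K_xx+K_rr$ be the classical MRAC input. For any input $u$, Assumption~\ref{as2} gives
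\begin{equation}
\dot e=A_re+B\tilde K_xx+B(u-w). \label{err}
\end{equation}

\section{Constrained MRAC Analysis}
\subsection{Saturated Control Law}
Fix a sign $s\in\{-1,+1\}$ and set
\begin{equation}
v=w+sf,\qquad f=\omega B^\dagger e. \label{aux}
\end{equation}
The input is $v$ saturated radially at level $\phi_u$, that is,
\begin{equation}
u=v-\mu\nu,\qquad \mu=(\|v\|-\phi_u)_+, \label{sat}
\end{equation}
where $\nu=v/\|v\|$ (any unit vector if $v=0$). The controller of \cite{source} is the case $s=-1$.

\subsection{TVBLF Based Update Law}
Let $h=\lambda\phi_e^2-e^\top Pe$, and note that $h>0$ implies $\|e\|<\phi_e$. Where $h>0$, the update law of \cite{source} is
\begin{equation}
\dot{\hat K}_x=\mathrm{Proj}_{\Omega_1}\big(-\Gamma_xB^\top Pex^\top/h\big), \label{upd}
\end{equation}
with $\Gamma_x=\Gamma_x^\top>0$ and $\Omega_1=\{K:\|K\|\le\bar K_x\}$. We call the initial data \emph{admissible} if $h(0)>0$ and $\hat K_x(0)\in\Omega_1$. The proof in \cite{source} uses both conditions, although its theorem does not list them.

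For definiteness, $\mathrm{Proj}_{\Omega_1}(Y)$ is the point nearest to $Y$ in the tangent cone of $\Omega_1$ at $\hat K_x$, for the inner product $\langle X,Y\rangle=\mathrm{tr}(X^\top\Gamma_x^{-1}Y)$. Then $Y-\mathrm{Proj}_{\Omega_1}(Y)$ lies in the normal cone. Since $K_x\in\Omega_1$, this gives the two usual properties of projection (cf.\ \cite{proj}):
\begin{equation}
\|\hat K_x\|\le\bar K_x,\qquad
\langle\tilde K_x,\dot{\hat K}_x\rangle\le-\frac{e^\top PB\tilde K_xx}{h}. \label{projprop}
\end{equation}
Any other well-posed projection satisfying \eqref{projprop} serves equally well.

\begin{remark}[Solutions]\label{rem:sol}
We use the following standard fact \cite[Ch.~III]{brezis}. Let a vector field be bounded, measurable in time and uniformly Lipschitz in the state. Then its projection onto the tangent cones of a closed convex set has a unique locally absolutely continuous trajectory in that set from each initial point. Before projection, our field has these properties on compact subsets of $\{h>0\}$. By a cutoff, admissible data therefore give a unique maximal solution with $h>0$ on an interval $[0,T)$, and $T<\infty$ is possible only if $\inf_{[0,T)}h=0$. Derivatives are understood almost everywhere.
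\end{remark}

\subsection{Feasibility and Stability Analysis}
Define the known functions of time
\begin{equation*}
\varrho=\phi_u-\bar K_x\mathcal X_r-\bar K_r\bar r,\qquad
\alpha=\bar K_x-\eta+\|B^\dagger\||\omega|.
\end{equation*}

\begin{theorem}\label{main}
Consider \eqref{plant} with the controller \eqref{aux}--\eqref{upd}, under Assumptions~\ref{as1}--\ref{as2} and with admissible initial data. Suppose that the following hold for all $t\ge0$.

\noindent\textbf{(C1):} The feasibility condition of \cite{source},
\begin{equation*}
\phi_u>\phi_x(\bar K_x-\eta)+|\dot\phi_e|\|B^\dagger\|+\eta\mathcal X_r+\bar K_r\bar r.
\end{equation*}
\textbf{(C2):} $\varrho\ge\theta\alpha\phi_e$, for a constant $\theta\in[0,\sqrt{\lambda/\Lambda})$.

\noindent\textbf{(C3):} One of the following:
\begin{enumerate}
\item[(a)] $s=-1$ and $4\|B^\dagger\||\omega|\le\eta$;
\item[(b)] $s=+1$ and $\|B^\dagger\||\omega|\le\eta$;
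\item[(c)] $s=+1$ and $m=n$.
\end{enumerate}
Then the solution exists for all $t\ge0$ and satisfies \eqref{con}. If $\phi_x$ and $\phi_u$ are bounded, so are $x$, $e$, $\hat K_x$, $u$ and $v$. If also $\inf_t\phi_e(t)>0$, then $1/h$ and $\dot{\hat K}_x$ are bounded too.
\end{theorem}

\begin{proof}
Let $\delta=B(u-w)-\omega e$. Everything follows from the inequality
\begin{equation}
\|\delta\|\le\eta\|B\|\|e\|\quad\text{when}\quad\theta\phi_e\le\|e\|\le\phi_e. \label{key}
\end{equation}

\textit{Step 1 (input budget).} Since $\phi_x=\phi_e+\mathcal X_r$, condition C1 reads $\alpha\phi_e<\varrho$. Together with C2, this shows that $\alpha\ell\le\varrho$ at both ends of the interval $\theta\phi_e\le\ell\le\phi_e$. Hence $\alpha\|e\|\le\varrho$ for $e$ as in \eqref{key}. Put
\begin{equation*}
R=\eta\|e\|,\qquad k=\|B^\dagger\||\omega|\|e\|\ge\|f\|.
\end{equation*}
Then
\begin{equation}
\|w\|\le\bar K_x\|e\|+\phi_u-\varrho\le\phi_u+R-k, \label{budget}
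\end{equation}
and therefore
\begin{equation}
\mu\le(R-k+\|f\|)_+\le R. \label{mu}
\end{equation}
If $\omega=0$ or C3(c) holds, then $\delta=B(u-v)=-\mu B\nu$, and \eqref{key} follows. Step 3 proves \eqref{key} under C3(a) and C3(b).

\textit{Step 2 (\eqref{key} implies the theorem).} Let $z=e/\phi_e$. By \eqref{err}, $\phi_e\dot z=A_re+B\tilde K_xx+\delta$. On $[0,T)$ define
\begin{equation*}
V=-\log(\lambda-z^\top Pz)+\langle\tilde K_x,\tilde K_x\rangle.
\end{equation*}
Using $h=\phi_e^2(\lambda-z^\top Pz)$, then \eqref{projprop} and \eqref{eta},
\begin{align*}
\dot V&=\frac{2e^\top P(A_re+B\tilde K_xx+\delta)}{h}+2\langle\tilde K_x,\dot{\hat K}_x\rangle\\
&\le\frac{-e^\top Qe+2e^\top P\delta}{h}
\le\frac{2\Lambda\|e\|}{h}\big(\|\delta\|-\eta\|B\|\|e\|\big).
\end{align*}
By \eqref{key}, $\dot V\le0$ where $\|z\|\ge\theta$. Where $\|z\|\le\theta$,
\begin{equation*}
V\le V_*:=-\log(\lambda-\Lambda\theta^2)+\max_{K\in\Omega_1}\langle K-K_x,K-K_x\rangle.
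\end{equation*}
Thus $V\le M:=\max\{V(0),V_*\}$, and so $h\ge\exp(-M)\phi_e^2$ on $[0,T)$. Remark~\ref{rem:sol} gives $T=\infty$. The state constraint follows from $h>0$, and the input constraint from \eqref{sat}. The boundedness claims follow from \eqref{con}, \eqref{upd}, \eqref{projprop}, the lower bound on $h$, and the estimate $\|v\|\le\phi_u+\eta\phi_e$ given by C1.

\textit{Step 3 (\eqref{key} under C3(a) or C3(b)).} Let $e_\perp=e-BB^\dagger e$. Then
\begin{equation*}
-\delta=B\big(\mu\nu+(1-s)f\big)+\omega e_\perp
\end{equation*}
is an orthogonal sum, and so is $\omega e=Bf+\omega e_\perp$. As $\|f\|\le\|B^\dagger\|\|Bf\|$, the second sum gives $\|B^\dagger\|^2\|\omega e_\perp\|^2\le k^2-\|f\|^2$. Since $\|B\|\|B^\dagger\|\ge1$, the first gives $\|\delta\|^2\le\|B\|^2S$, where
\begin{equation*}
S=\|\mu\nu+(1-s)f\|^2+k^2-\|f\|^2.
\end{equation*}
It remains to show that $S\le R^2$.

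Under C3(b) we have $k\le R$, and \eqref{mu} yields
\begin{equation*}
S\le(R-k)^2+2(R-k)\|f\|+k^2\le R^2.
\end{equation*}

Under C3(a) we have $4k\le R$. With $\tau=\nu^\top f\in[-k,k]$,
\begin{equation*}
S\le\mu^2+4\mu\tau+4k^2.
\end{equation*}
If $\mu\le2k$, this is at most $16k^2\le R^2$. If $\mu>2k$, then $\mu+\phi_u=\nu^\top v\le\|w\|-\tau$, so $0\le\mu+k+\tau\le R$ by \eqref{budget}. Since $2\mu>4k\ge3k+\tau$, rewriting the last bound on $S$ gives
\begin{equation*}
S\le(\mu+k+\tau)^2-(k-\tau)(2\mu-3k-\tau)\le R^2.
\end{equation*}
This proves \eqref{key}.
\end{proof}

\section{Discussion on the Feasibility Conditions}
\subsection{The Rate Condition (C3)}
By \eqref{aux},
\begin{equation*}
\delta=B(u-v)+\omega(sBB^\dagger-I_n)e.
\end{equation*}
The second term does not appear in the final Lyapunov estimate of \cite{source}, for two reasons. First, $BB^\dagger$ is replaced there by $I_n$, which requires $m=n$. Second, the explicit time derivative of the barrier $\frac12\log(\lambda\phi_e^2/h)$ equals $-\omega e^\top Pe/h$, but is entered there with a plus sign.

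The term vanishes for all $e$ exactly when $\omega=0$, or when $s=+1$ and $m=n$. In these situations Steps 1 and 2 are the entire proof. Step 3 shows that, within the rate limits, the input budget already provided by C1 also pays for the missing term.

\subsection{The Second Endpoint (C2)}
Condition C1 gives $\alpha\|e\|\le\varrho$ at $\|e\|=\phi_e$. The barrier surface $h=0$, however, contains errors as small as $\sqrt{\lambda/\Lambda}\,\phi_e$, and for $\alpha<0$ smaller errors are the harder ones. This is the gap in Case~2.2 of \cite{source}.

If $\bar K_x\ge\eta$, then $\alpha\ge0$, so C1 implies C2 with $\theta=0$. If $\bar K_x<\eta$, then $2\Lambda\|BK_x\|<\lambda_{\min}\{Q\}$, so $A^\top P+PA<0$ and $A$ is Hurwitz. Thus C2 adds nothing to C1 unless the plant is open-loop stable.

\subsection{Conservatism}
Conditions C1--C3 are sufficient, and a particular trajectory may meet the constraints without them. The examples below show that the constant $1$ in C3(b) is optimal, and that the constant $4$ in C3(a) cannot be lowered below $2$. We do not determine the best constant in C3(a).

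Theorem~\ref{main} does not cover, for instance, the first simulation in \cite{source}. There $m<n$, $\|B\|=\|B^\dagger\|=1$ and $|\omega(0)|=9/8$, while $\eta\le1$ because $A_r$ has the eigenvalue $-1$.

\section{Counterexamples}
Each example satisfies Assumptions~\ref{as1}--\ref{as2} and C1, with admissible initial data. The gain $\Gamma_x$ and the value $\hat K_x(0)\in\Omega_1$ are arbitrary. The first two examples use $r\equiv0$, $x_r\equiv0$ and
\begin{equation}
\phi_e=\mathcal X_r=\exp(-ct),\qquad\phi_x=2\exp(-ct), \label{env}
\end{equation}
so that $\omega=-c$.

\subsection{Example 1: A Scalar Plant}
Let $A=A_r=-1$, $B=B_r=1$ and $Q=2$, so that $P=\eta=1$, $K_x=0$ and $K_r=1$. For any $c>1/2$, take
\begin{equation*}
\bar K_x=c-\tfrac12,\quad \bar K_r=2,\quad \bar r=\tfrac12,\quad \phi_u=4c+1,
\end{equation*}
and $x(0)=1/2$. The right side of C1 equals $(3c-2)\phi_e+1$, so C1 holds. Also $\varrho>0$, so C2 holds with $\theta=0$.

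Apply the controller of \cite{source}, and suppose that $|x|<\phi_x$ for all time. Then $v=(\hat K_x+c)x$ satisfies $|v|\le4c-1$, so the input never saturates and
\begin{equation*}
\dot x=(c-1+\hat K_x)x,\qquad c-1+\hat K_x\ge-\tfrac12.
\end{equation*}
Hence $x(t)\ge\frac12\exp(-t/2)$. This lower bound equals $\phi_x(t)$ at $t=(\log4)/(c-\frac12)$, a contradiction.

Thus \cite[Theorem~1]{source} is false, and no constant below $2$ can replace $4$ in C3(a). The argument uses only $|\hat K_x|\le\bar K_x$, so it does not depend on how the projection is implemented. The failure occurs in finite time, so it persists if the bounds later level off at positive values. With $s=+1$, the same data satisfy Theorem~\ref{main}.

\subsection{Example 2: No Feasible Input}
Take any plant and reference model with $m<n$ that satisfy Assumption~\ref{as2}. Choose a unit vector $p$ with $p^\top B=0$, and let $x(0)=\varepsilon p$ with $0<\varepsilon<\sqrt{\lambda/\Lambda}$. For every $c>0$, conditions C1 and C2 hold for \eqref{env} with a large constant $\phi_u$.

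If some input keeps $\|x\|<\phi_x$ for all time, then $p^\top x\to0$, and so
\begin{equation*}
\varepsilon\le\int_0^\infty|p^\top\dot x|\,dt=\int_0^\infty|p^\top Ax|\,dt\le\frac{2\|A\|}{c}.
\end{equation*}
This fails for large $c$. Hence no change of controller can rescue the original statement.

In particular, let $A=A_r=-I_2$, $B=B_r=[1\;\;0]^\top$ and $Q=2I_2$. Then $\eta=\|B^\dagger\|=1$, and $p^\top x=\varepsilon\exp(-t)$ for every input. The state constraint fails for every $c>1$, while C3(b) allows every $c\le1$.

\subsection{Example 3: Constant Bounds}
Let $A=A_r=\mathrm{diag}(-1,-4)$, $B=B_r=I_2$ and $Q=2I_2$. Then $P=\mathrm{diag}(1,\frac14)$, $\eta=1$ and $\sqrt{\lambda/\Lambda}=\frac12$. Fix $a\in(\frac12,1)$, and choose $\varepsilon>0$ with
\begin{equation*}
(1+\varepsilon)a<1-\varepsilon,\qquad a-\varepsilon>\tfrac12.
\end{equation*}
Take $r\equiv x_r\equiv x(0)=[a\;\;0]^\top$, $\mathcal X_r=a$, $\phi_e=1$ and $\phi_u=\bar K_x=\varepsilon$. Choose $\bar K_r>1$ and $\bar r>a$ with $\bar K_r\bar r=a+\varepsilon$. Then $\alpha=\varepsilon-1$ and $\varrho=-(1+\varepsilon)a$, so C1 holds. Condition C3 holds for either sign.

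Every input with $\|u\|\le\varepsilon$ gives $\dot e_1\le-e_1-(a-\varepsilon)$, which drives $e_1$ from $0$ to $-\frac12$ in finite time. Since $h\le\frac14-e_1^2$, the gain $1/h$ blows up in finite time and \eqref{upd} ceases to be defined. Thus C2 cannot be omitted.

Moreover, given any $\theta>\frac12$, we have $\varrho\ge\theta\alpha\phi_e$ once $a<\theta$ and $\varepsilon$ is small. So the upper limit on $\theta$ in C2 cannot be raised in general.

\section{Conclusion}
Condition C1 alone does not guarantee the time-varying constraints considered in \cite{source}. For admissible initial data it does so, with the same controller, once C2 and the rate limit C3(a) are added, and the proof rests on the single inequality \eqref{key}. Reversing the sign of the rate term in the controller gives the optimal constant in the rate limit, and removes the limit when the input matrix is square. For the original sign, the best constant lies between $2$ and $4$.

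\begin{thebibliography}{10}

\bibitem{BLF}
K.~P. Tee, S.~S. Ge, and E.~H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol.~45, no.~4, pp.~918--927, 2009.

\bibitem{tvblf}
K.~P. Tee, B.~Ren, and S.~S. Ge, ``Control of nonlinear systems with time-varying output constraints,'' \emph{Automatica}, vol.~47, no.~11, pp.~2511--2516, 2011.

\bibitem{arabi}
E.~Arabi and T.~Yucelen, ``Set-theoretic model reference adaptive control with time-varying performance bounds,'' \emph{International Journal of Control}, vol.~92, 2019.

\bibitem{liubuss}
T.~Liu and M.~Buss, ``Model reference adaptive control of piecewise affine systems with state tracking performance guarantees,'' arXiv:2103.02910, 2021.

\bibitem{ghosh22}
P.~Ghosh and S.~Bhasin, ``State and input constrained model reference adaptive control,'' in \emph{Proc.\ 61st IEEE Conference on Decision and Control}, pp.~68--73, 2022.

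\bibitem{chatto}
S.~Chattopadhyay, S.~Sukumar, and V.~Natarajan, ``Model reference adaptive control for state and input constrained linear systems,'' arXiv:2308.12170, 2023.

\bibitem{hopfe}
N.~Hopfe, A.~Ilchmann, and E.~P. Ryan, ``Funnel control with saturation: Linear MIMO systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, no.~2, pp.~532--538, 2010.

\bibitem{source}
P.~Ghosh and S.~Bhasin, ``Model reference adaptive control with time-varying state and input constraints,'' arXiv:2508.21586, August 2025.

\bibitem{proj}
E.~Lavretsky and T.~E. Gibson, ``Projection operator in adaptive systems,'' arXiv:1112.4232, 2011.

\bibitem{brezis}
H.~Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\end{thebibliography}
\end{document}
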